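# A Short Proof of the Convergence Rate of the Linear Wavelet Estimator for Derivative of a Density under Random Censorship

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaubey, Doosti, Shirazi and Prakasa Rao (2010) obtained the rate $n^{-2(s-d)/(1+2s)}$ for the mean integrated squared error of a linear wavelet estimator of the $d$th derivative of a density under independent right censoring. The density is truncated at a point below the upper end of the range of the observations, and its $d$th derivative lies in a ball of $B^s_{p,q}$, with $s>d$ and, when $p<2$, $d>1/p-1/2$. We give a short, self-contained proof. The Kaplan–Meier weights solve a triangular linear system, which the weights built from the true censoring distribution solve up to a centered sample mean. Completing a square shows that the two sets of weights are close. No i.i.d. representation, martingale or uniform deviation inequality is used.

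*Key words and phrases:* Besov space, censored data, density derivative, Kaplan–Meier weights, wavelets.

## 1 Introduction

In clinical and reliability studies, follow-up often stops before the event of interest occurs, so that some lifetimes are known only through a lower bound. The random censorship model describes this situation. The lifetimes $X_1,\dots,X_n$ have distribution function $F$ and density $f$. The censoring times $Y_1,\dots,Y_n$ have distribution function $G$, which need not be continuous. All $2n$ variables are nonnegative and independent, and the data are

$$Z_i=X_i\wedge Y_i,\qquad \delta_i=I(X_i\le Y_i).$$

Write $Z_{(1)}\le\dots\le Z_{(n)}$ for the ordered observations and $\delta_{(l)}$ for the indicator attached to $Z_{(l)}$. The Kaplan–Meier estimators of $F$ and $G$ are defined by

$$1-\hat F_n(x)=\prod_{l:\,Z_{(l)}\le x}\Big[1-\frac{\delta_{(l)}}{n-l+1}\Big],\tag{1.1}$$

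$$1-\hat G_n(x)=\prod_{l:\,Z_{(l)}\le x}\Big[1-\frac{1-\delta_{(l)}}{n-l+1}\Big].\tag{1.2}$$

Prakasa Rao (1996) studied wavelet estimators of $f^{(d)}$ for complete data, and Chaubey *et al.* (2010) extended them to censored data. The difficulty in the extension is that each observation receives a weight which depends, through $\hat G_n$, on the other observations.

Two methods are commonly used to handle this dependence. The first expands each empirical coefficient by the i.i.d. representation of Stute (1995); see Li (2003, 2007) and Schnaidt Grez and Vidakovic (2017). Chaubey *et al.* (2010) follow this method and quote from Li (2007) the expansion and the second moment bound for its remainder. The second method, used for projection estimators by Brunel and Comte (2005), compares the estimator with the one available when $G$ is known. It controls the difference by the exponential inequality of Bitouzé *et al.* (1999) for the Kaplan–Meier process. In both methods the main work is done by a substantial theorem on the Kaplan–Meier estimator.

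Our aim is to prove the theorems of Chaubey *et al.* (2010) without any such theorem. We keep the comparison with known $G$ from the second method, and bound the difference directly from the linear equations satisfied by the weights. These equations are classical. For their connection with self-consistency and Volterra equations, see Efron (1967), Satten and Datta (2001) and Strawderman and Baer (2023). The unbiasedness of inverse probability weighting is also standard (Robins and Rotnitzky (1992)), and the square that we complete is the discrete form of the familiar positivity of the Volterra integration operator. The contribution here is to combine these facts into the moment bound of Lemma 4.1, by an argument that we have not seen elsewhere.

Section 2 introduces the Besov balls and the estimator. The theorems are stated in Section 3 and proved in Section 4.

## 2 Preliminaries

Let $H$ be the distribution function of $Z_1$, and fix $0<T<\tau_H=\inf\{x:H(x)=1\}$. Put

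$$f_1(x)=f(x)I(x\le T),\qquad \rho=1-H(T)>0,\qquad \bar G(t)=P(Y_1\ge t).$$

Then $\bar G(t)\ge\rho$ for $t\le T$. For an integer $d\ge0$, the function to be estimated is $f_1^{(d)}$, the $d$th weak derivative of $f_1$ on $\mathbb R$.

Let $\phi$ and $\psi$ be the scaling function and the wavelet of an orthonormal multiresolution analysis. We assume throughout that both vanish outside $[-\beta,\beta]$ and that $\phi$ has $d$ continuous derivatives. Write $\phi_{j,k}(x)=2^{j/2}\phi(2^jx-k)$, and define $\psi_{j,k}$ in the same way. For each $j_0$, the functions $\phi_{j_0,k}$ and $\psi_{j,k}$ with $j\ge j_0$ and $k\in\mathbb Z$ form an orthonormal basis of $L_2(\mathbb R)$. At level $j\ge0$, their supports can meet $[0,T]$ only when $k$ belongs to

$$K_j=\{k\in\mathbb Z:-\beta\le k\le 2^jT+\beta\},\qquad \operatorname{card}K_j\le A2^j,\quad A=T+2\beta+1.\tag{2.1}$$

For $g\in L_2(\mathbb R)$, let $\alpha_k=\int g\phi_{0,k}$ and $b_{j,k}=\int g\psi_{j,k}$. The Besov ball $F^\sigma_{p,q}(M)$ consists of those $g$ for which

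$$\|\alpha\|_{l_p}+\Big\|\big(2^{j(\sigma+1/2-1/p)}\|b_{j,\cdot}\|_{l_p}\big)_{j\ge0}\Big\|_{l_q}\le M .$$

For wavelets of regularity greater than $\sigma>0$, this norm is equivalent to the usual norm of $B^\sigma_{p,q}$ (Meyer (1990)). The proofs use only the consequence

$$\|b_{j,\cdot}\|_{l_p}\le M2^{-j(\sigma+1/2-1/p)},\qquad j\ge j_0,\tag{2.2}$$

so the norm may equally well be started at level $j_0$.

Define

$$a_k=(-1)^d\int\phi^{(d)}_{j_0,k}(x)f_1(x)\,dx.\tag{2.3}$$

When $f_1^{(d)}\in L_2(\mathbb R)$, integration by parts gives $a_k=\int f_1^{(d)}\phi_{j_0,k}$. Let $D=\{i:\delta_i=1,\ Z_i\le T\}$. For $i\in D$, the estimated and the true weights are

$$\hat w_i=\frac1{n\,(1-\hat G_n(Z_i^-))},\qquad w_i=\frac1{n\,\bar G(Z_i)}.$$

The estimator of Chaubey *et al.* (2010) is

$$\hat f_1^{(d)}=\sum_{k\in K_{j_0}}\hat a_k\phi_{j_0,k},\qquad \hat a_k=(-1)^d\sum_{i\in D}\hat w_i\,\phi^{(d)}_{j_0,k}(Z_i).\tag{2.4}$$

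They define the index set through the support of $f$. The two sums differ only by terms that vanish almost surely.

## 3 Main Results

In both theorems $s>d$, $q\in[1,\infty]$, and $j_0\ge0$ is an integer such that $2^{j_0}$ is within a factor of two of $n^{1/(1+2s)}$. The constant $C$ depends only on $s,d,\phi,\beta,M,T$ and $\rho$.

**Theorem 3.1.** *Let $2\le p\le\infty$. Suppose that $f_1^{(d)}\in F^s_{p,q}(M)$, or merely that $f_1^{(d)}\in F^{s-d}_{p,q}(M)$. Then for every $n\ge1$,*

$$\mathbf E\|\hat f_1^{(d)}-f_1^{(d)}\|_2^2\le Cn^{-2(s-d)/(1+2s)}.\tag{3.1}$$

**Theorem 3.2.** *Let $1\le p\le2$ and $d\ge1/p-1/2$. Suppose that $f_1^{(d)}\in F^s_{p,q}(M)$. Then (3.1) holds for every $n\ge1$.*

These statements contain Theorems 3.1 and 3.2 of Chaubey *et al.* (2010). The Besov condition is printed there with a hat on $f_1^{(d)}$, but the proofs apply it to $f_1^{(d)}$ itself and give a constant depending on $M$. We have stated it accordingly. Their restriction $1/p<s<r+d$, where $r+d$ is the regularity of $\phi$, and their decay condition on the derivatives of $f$ are not needed. Remarks 4.1 and 4.2 describe what happens when smoothness is imposed on $f_1$ or on the untruncated density instead.

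## 4 Proofs

We begin with two lemmas, neither of which requires any smoothness of $f$. For a random variable or vector $\xi$, write $\|\xi\|_{\mathbf P}=(\mathbf E|\xi|^2)^{1/2}$, where $|\cdot|$ is the Euclidean norm.

**Lemma 4.1.** *Let $V=\sum_{i\in D}|w_i-\hat w_i|$. Then $\|V\|_{\mathbf P}\le 2/(\rho^2\sqrt n)$.*

**Proof.** *Step 1: the estimated weights solve a linear system.* Since $F$ is continuous, almost surely no uncensored observation is tied with another observation. For $i\in D$, let $m_i=\operatorname{card}\{l:Z_l\ge Z_i\}$. The product of (1.1) and (1.2) telescopes:

$$(1-\hat F_n(Z_i^-))(1-\hat G_n(Z_i^-))=\prod_{l=1}^{n-m_i}\frac{n-l}{n-l+1}=\frac{m_i}n .$$

Thus $\hat w_i=(1-\hat F_n(Z_i^-))/m_i$, which by (1.1) is the jump of $\hat F_n$ at $Z_i$. It follows that $\sum_{i\in D}\hat w_i\le1$ and

$$m_i\hat w_i+\sum_{l\in D:\,Z_l<Z_i}\hat w_l=1,\qquad i\in D.\tag{4.1}$$

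*Step 2: the true weights nearly solve it.* For $t\le T$, put

$$\varepsilon(t)=\frac1n\sum_{l=1}^n\Big[\frac{I(Y_l\ge X_l\wedge t)}{\bar G(X_l\wedge t)}-1\Big].$$

The fraction in brackets equals $I(Z_l\ge t)/\bar G(t)$ if $X_l\ge t$, and $\delta_l/\bar G(Z_l)$ if $X_l<t$. Hence

$$m_iw_i+\sum_{l\in D:\,Z_l<Z_i}w_l=1+\varepsilon(Z_i),\qquad i\in D.\tag{4.2}$$

For fixed $t$, each bracket is at most $1/\rho$ in absolute value, and has mean zero by conditioning on $X_l$. Now condition on $(X_i,Y_i)$, with $i\in D$, and take $t=Z_i$. The $i$th bracket is constant, and the others are independent and centered. All cross terms therefore have mean zero, and the conditional mean of $\varepsilon(Z_i)^2$ is at most $1/(n\rho^2)$. Summing over $i$ gives

$$\|Q\|_{\mathbf P}\le\frac1\rho,\qquad\text{where } Q=\Big(\sum_{i\in D}\varepsilon(Z_i)^2\Big)^{1/2}.\tag{4.3}$$

*Step 3: completing the square.* Let $e_i=w_i-\hat w_i$ and $N=\operatorname{card}\{l:Z_l>T\}$, so that $m_i\ge N+1$ for $i\in D$. Subtract (4.1) from (4.2), multiply by $e_i$, and sum over $D$. Each product $e_ie_l$ with $i\ne l$ occurs exactly once, so

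$$\sum_{i\in D}e_i\,\varepsilon(Z_i)=\sum_{i\in D}\Big(m_i-\frac12\Big)e_i^2+\frac12\Big(\sum_{i\in D}e_i\Big)^2\ge N|e|^2 .$$

The Cauchy–Schwarz inequality gives $N|e|\le Q$ and $V\le\sqrt n\,|e|$, hence $NV\le\sqrt n\,Q$. Also $V\le\sum w_i+\sum\hat w_i\le2/\rho$. Therefore

$$n\rho V\le NV+|N-n\rho|\,V\le\sqrt n\,Q+\frac2\rho\,|N-n\rho| .$$

Since $N$ is binomial with parameters $n$ and $\rho$, we have $\|N-n\rho\|_{\mathbf P}\le\sqrt n/2$. Together with (4.3), this yields $n\rho\|V\|_{\mathbf P}\le2\sqrt n/\rho$. $\square$

**Lemma 4.2.** *Let $B^2=(2\beta+1)\|\phi^{(d)}\|_\infty^2\,2^{j_0(2d+1)}$. Then*

$$\mathbf E\sum_{k\in K_{j_0}}(\hat a_k-a_k)^2\le\frac{9B^2}{\rho^4n}.$$

**Proof.** Consider the vector $\Phi(x)=\big((-1)^d\phi^{(d)}_{j_0,k}(x)\big)_{k\in K_{j_0}}$. At most $2\beta+1$ of its entries are nonzero, and each is bounded by $2^{j_0(d+1/2)}\|\phi^{(d)}\|_\infty$. Thus $|\Phi(x)|\le B$. Compare

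$$\hat a=\sum_{i\in D}\hat w_i\Phi(Z_i)\quad\text{with}\quad \bar a=\sum_{i\in D}w_i\Phi(Z_i)=\frac1n\sum_{i=1}^n\frac{I(Y_i\ge X_i)}{\bar G(X_i)}\,I(X_i\le T)\,\Phi(X_i),$$

where terms with $X_i>T$ are zero. We have $|\hat a-\bar a|\le BV$. The vector $\bar a$ is an average of $n$ i.i.d. vectors of length at most $B/\rho$. By conditioning on $X_i$, their mean is $\int\Phi f_1=a$. Lemma 4.1 now gives

$$\|\hat a-a\|_{\mathbf P}\le B\|V\|_{\mathbf P}+\frac B{\rho\sqrt n}\le\frac{3B}{\rho^2\sqrt n}.\qquad\square$$

**Proof of Theorem 3.1.** Let $b_{j,k}=\int f_1^{(d)}\psi_{j,k}$. Since $f_1^{(d)}$ is supported in $[0,T]$, its coefficients at level $j$ vanish for $k\notin K_j$. Hölder's inequality, (2.1), and (2.2) with $\sigma=s-d$ give

$$\|b_{j,\cdot}\|_{l_2}\le(A2^j)^{1/2-1/p}\|b_{j,\cdot}\|_{l_p}\le A^{1/2}M2^{-j(s-d)},\qquad j\ge j_0.\tag{4.4}$$

By Parseval's identity and Lemma 4.2,

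$$\begin{aligned}
\mathbf E\|\hat f_1^{(d)}-f_1^{(d)}\|_2^2&=\sum_{j\ge j_0}\|b_{j,\cdot}\|_{l_2}^2+\mathbf E\sum_{k\in K_{j_0}}(\hat a_k-a_k)^2\\
&\le\frac{AM^2}{1-4^{-(s-d)}}\,2^{-2j_0(s-d)}+\frac{9(2\beta+1)\|\phi^{(d)}\|_\infty^2}{\rho^4}\,\frac{2^{j_0(2d+1)}}n .
\end{aligned}\tag{4.5}$$

By the choice of $j_0$, each term is at most a constant multiple of $n^{-2(s-d)/(1+2s)}$. $\square$

**Proof of Theorem 3.2.** Since $p\le2$ and $d\ge1/p-1/2$, inequality (2.2) with $\sigma=s$ gives

$$\|b_{j,\cdot}\|_{l_2}\le\|b_{j,\cdot}\|_{l_p}\le M2^{-j(s+1/2-1/p)}\le M2^{-j(s-d)},\qquad j\ge j_0 .$$

This replaces (4.4), and (4.5) follows as before. $\square$

The two remarks below concern the hypotheses and are not used in the proofs.

**Remark 4.1.** Suppose that the bound in $B^s_{p,q}$ is imposed on $f_1$ rather than on $f_1^{(d)}$, with wavelets of regularity greater than $s$. For $p\ge2$, Theorem 3.1 still applies, because $d$-fold differentiation maps $B^s_{p,q}$ boundedly into $B^{s-d}_{p,q}$ (Triebel (1983), §2.3.8).

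For $p<2$ and $s>1/p$, the usual single-bump example shows that (3.1) cannot hold uniformly over large balls of this kind. Take a smooth, compactly supported density $f_0$ that vanishes near $T$ and has mass on both sides of $T$. Since $\psi$ is not a polynomial, there is $\eta\in C_c^\infty$ with $\int\eta=0$ and $c=\int\eta^{(d)}\psi\ne0$. Put

$$f_\pm(x)=f_0(x)\pm2^{-j_0(s-1/p)}\eta(2^{j_0}x-k),$$

where $k$ places the bump in a fixed subinterval of $(0,T)$ on which $f_0$ is bounded away from zero. For large $n$ these are densities, and by scaling their truncations are bounded in $B^s_{p,q}$. The coefficients of their $d$th derivatives on $\psi_{j_0,k}$ differ by $2c\,2^{-j_0(s-d+1/2-1/p)}$. The estimator is orthogonal to $\psi_{j_0,k}$. So for one choice of sign its risk is at least $c^22^{-2j_0(s-d+1/2-1/p)}$, which is of larger order than (3.1).

**Remark 4.2.** For $d\ge1$, the requirement $f_1^{(d)}\in L_2(\mathbb R)$ excludes a jump of $f_1$ at $T$. Suppose only that, on $(-\infty,T)$, the weak derivative $f^{(d)}$ agrees with a function $g$ in the ball of Theorem 3.1 or 3.2, with the parameters as in that theorem. Then the same rate holds for $\mathbf E\int_J(\hat f_1^{(d)}-f^{(d)})^2$, where $J=(-\infty,T-2\beta2^{-j_0})$.

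Indeed, any $\phi_{j_0,k}$ that does not vanish on $J$ is supported in $(-\infty,T)$, so (2.3) gives $a_k=\int g\phi_{j_0,k}$ for such $k$. Only the terms with $k\in K_j$ in the expansion of $g$ contribute on $J$. The bias bounds therefore apply to these terms, and Lemma 4.2 is unchanged.

## References

- Bitouzé, D., Laurent, B., and Massart, P. (1999), A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.*, **35**, 735–763.
- Brunel, E. and Comte, F. (2005), Penalized contrast estimation of density and hazard rate with censored data. *Sankhyā*, **67**, 441–475.
- Chaubey, Y. P., Doosti, H., Shirazi, E., and Prakasa Rao, B. L. S. (2010), Linear wavelet-based estimation for derivative of a density under random censorship. *Journal of the Iranian Statistical Society*, **9**, 41–51.
- Efron, B. (1967), The two sample problem with censored data. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, **4**, 831–853.
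- Li, L. (2003), Non-linear wavelet-based density estimators under random censorship. *Journal of Statistical Planning and Inference*, **117**, 35–58.
- Li, L. (2007), On the minimax optimality of wavelet estimators with censored data. *Journal of Statistical Planning and Inference*, **137**, 1138–1150.
- Meyer, Y. (1990), *Ondelettes et Opérateurs I*. Paris: Hermann.
- Prakasa Rao, B. L. S. (1996), Nonparametric estimation of the derivatives of a density by the method of wavelets. *Bull. Inform. Cybernet.*, **28**, 91–100.
- Robins, J. M. and Rotnitzky, A. (1992), Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*, 297–331. Boston: Birkhäuser.
- Satten, G. A. and Datta, S. (2001), The Kaplan–Meier estimator as an inverse-probability-of-censoring weighted average. *The American Statistician*, **55**, 207–210.
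- Schnaidt Grez, G. A. and Vidakovic, B. (2017), An empirical approach to survival density estimation for randomly-censored data using wavelets. arXiv:1709.09298.
- Strawderman, R. L. and Baer, B. R. (2023), On the role of Volterra integral equations in self-consistent, product-limit, inverse probability of censoring weighted, and redistribution-to-the-right estimators for the survival function. arXiv:2301.09020.
- Stute, W. (1995), The central limit theorem under random censorship. *Ann. Statist.*, **23**, 422–439.
- Triebel, H. (1983), *Theory of Function Spaces*. Basel: Birkhäuser.
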